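# Dual convergence for the p-Laplacian and exponential penalty approximations of the Monge–Kantorovich problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multipliers generated by the $p$-Laplacian and by the exponential penalty for the Monge–Kantorovich problem in a bounded convex domain. The load is a measure, compactly supported unless the domain is strictly convex. If its nonatomic part vanishes on Lipschitz hypersurfaces, we prove that the whole family of multipliers converges to one transport density, characterized by a renormalized entropy. A planar example shows that convergence can fail without this condition. We also prove that on a bounded strictly convex planar domain, the $q$-harmonic extensions of any boundary datum of bounded variation converge as $q\to1$.

**Keywords.** Penalty schemes, transport density, $p$-Laplacian, selection principle, least gradient problem.

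## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open and convex. Let $f\neq0$, the *load*, be a finite signed measure on $\overline\Omega$ with total mass zero. We are concerned with the convex program

$$(P)\qquad \min\Big\{-\int u\,df\ \Big|\ \tfrac12(|\nabla u|^2-1)\le0\ \text{ a.e. in }\Omega\Big\}.$$

Its value is $-W$, where $W$ is the least cost of transporting $f^+$ onto $f^-$ for the Euclidean distance. Its Lagrange multipliers are measures called *transport densities*, which also describe the optimal distributions of a conducting material [7]. For a small $r>0$, the penalized problem is

$$(P_r)\qquad \min_u\ J_r(u):=-\int u\,df+\int_\Omega\theta_r\big(\tfrac12(|\nabla u|^2-1)\big)\,dx,$$

where $\theta_r$ is one of the following functions:

- the exponential penalty $\theta_r(s)=r\exp(s/r)$;
- the power penalty $\theta_r(s)=\frac1p(1+2s)^{p/2}$, with $p=1+1/r$.

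The solution $u_r$ of $(P_r)$ provides the *approximate multiplier*

$$\lambda_r:=\theta_r'\big(\tfrac12(|\nabla u_r|^2-1)\big),\qquad -\operatorname{div}(\lambda_r\nabla u_r)=f. \tag{1}$$

For the power penalty, $\lambda_r=|\nabla u_r|^{p-2}$ and (1) is the $p$-Laplace equation used by Evans and Gangbo [12]. The exponential penalty plays a similar role in weak KAM theory [11].

In linear programming, the multipliers of the exponential penalty converge to the dual solution which minimizes $\sum_i(\lambda_i\log\lambda_i-\lambda_i)$, known as the $\theta^*$-center [4, 9]. Alvarez, Carrasco and Champion [1, 2] study this selection for penalty algorithms in convex programming. In [1] they illustrate it on trusses, where the multipliers are the sizes of the bars, so that dual convergence means convergence of the design.

The same question arises for $(P)$, the scalar continuum counterpart of the truss problem. If $f^+$ or $f^-$ is absolutely continuous, the transport density is unique [3, 13]. Uniqueness can already fail for four point loads. Bouchitté, Buttazzo and De Pascale [8] proved that the $p$-Laplacian approximation converges along subsequences for measure data, and suggested that it should provide a selection criterion. To our knowledge, neither the convergence of the whole family nor the selected density was known when point loads cause nonuniqueness. The definition of the $\theta^*$-center does not carry over: for a finitely supported load, every transport density is concentrated on segments and has infinite entropy.

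We answer this question for both penalties, assuming that $\operatorname{supp}f\subset\Omega$ or that $\Omega$ is strictly convex.

- If the nonatomic part of $|f|$ vanishes on Lipschitz hypersurfaces, then the whole family $(\lambda_r)$ converges, and we characterize its limit (Theorem 4.1). This covers the sum of any integrable function and any summable family of point loads.
- For finitely many point loads, no three of them collinear, the limit comes from the optimal transport plan $\gamma$ which minimizes
$$\sum_{x,y}\gamma_{xy}\,|x-y|\,\log\frac{\gamma_{xy}}{|x-y|^{d-1}}. \tag{2}$$
- There is a planar load, made of two atoms and a singular measure on a smooth curve, for which $(\lambda_r)$ does not converge (Theorem 5.3).

The method also applies to the least gradient problem. Juutinen [16] proved, under geometric conditions on the domain, that $q$-harmonic functions with continuous boundary values converge as $q\to1$ to the function of least gradient. For discontinuous data that function need not be unique [14]. We obtain convergence for every datum of bounded variation on a strictly convex planar domain (Theorem 5.2). Throughout, only the scalar problem is treated, not its analogue in elasticity.

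Near a segment joining two atoms, the flux fills a tube of width $\sqrt r$. Its rescaled profile is governed by the Benamou–Brenier action [5] plus an entropy, a functional known from mean field planning problems [19]. For a general load we have no expansion of the total energy that is accurate enough to detect this term. We therefore extract finitely many tubes from the minimizer, using Smirnov's decomposition [21], and show that their interaction with the remaining flux is negligible. This yields an optimality condition on each cycle of segments, and these conditions determine the limit. Describing a minimizer through cycles is an idea familiar from entropic optimal transport [6]. That regularization acts on plans and leads to a different selection problem, for which we refer to [18].

Section §2 collects the properties shared by the two penalties. In §3 we describe the dual optimal set and define its center. The main result is stated in §4, where we treat a single segment before turning to the general proof. Section §5 contains applications to penalty proximal iterations and to least gradient functions, followed by the counterexample.

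## 2 A common framework for the two penalties

Our standing hypothesis is

$$\operatorname{supp}f\subset\Omega,\quad\text{or}\quad\partial\Omega\text{ contains no segment}. \tag{H$_0$}$$

We set $n:=d-1$ and $\alpha:=1/(2d)$, and we always take $0<r\le\alpha/2$. We write $\Lambda:=r^{-n/2}$, so that $\Lambda^r\to1$ as $r\to0$. Constants $C$ do not depend on $r$. The symbol $\rightharpoonup$ denotes weak* convergence of measures.

For $t\ge0$, let $\Theta_r(t):=\theta_r(\frac12(t^2-1))-\theta_r(-\frac12)$. Its derivative is $t\,e^{(t^2-1)/(2r)}$ or $t^{1/r}$. In both cases $\Theta_r'(t)\ge t^d$ for $t\ge1$, whence

$$\Theta_r(t)\ge(t^{d+1}-1)/(d+1). \tag{3}$$

Let $g_r$ be the inverse function of $\Theta_r'$. The Fenchel conjugate of $\Theta_r$ is $\Phi_r(b):=\int_0^bg_r$, for $b\geq 0$.

**Lemma 2.1.** *For both penalties, $g_r(1)=1$ and the following hold.*

*(a) $0<bg_r'(b)\le g_r(b)$ for $b>0$, and $bg_r'(b)\le rg_r(b)$ for $b\ge1$.*

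*(b) For each $M>0$, $bg_r'(b)/r\to1$ uniformly on $[r^M,r^{-M}]$ as $r\to0$.*

*(c) For each $\beta\in(0,1)$, $bg_r'(b)\le C_\beta\, r\max(b^r,b^{-\beta})$ for all $b>0$.*

*Proof.* For the power penalty, $g_r(b)=b^r$ and the claims are immediate. For the exponential penalty, $g=g_r(b)$ satisfies

$$\log g+\frac{g^2-1}{2r}=\log b,\qquad bg_r'(b)=\frac{rg}{r+g^2}.$$

The second identity gives (a). The first gives $|g^2-1|\le2r|\log b|$, hence (b). If $g\ge1/2$, then $bg_r'(b)\le2r$. Otherwise $b\le e^{-3/(8r)}$, and $bg_r'(b)\le1\le C_\beta rb^{-\beta}$. □

By (a), $b/g_r(b)$ is nondecreasing and $\Phi_r(tb)\le t^2\Phi_r(b)$ for $t\ge1$. By (b), $g_r(b)=1+(1+o(1))\,r\log b$ uniformly on $[r^M,r^{-M}]$.

The entropy appears after a rescaling. Define

$$\psi_r(b):=\frac1r\Big[\frac{\Phi_r(\Lambda b)}{\Lambda}-g_r(\Lambda)b\Big],\qquad\psi(b):=b\log b-b.$$

**Lemma 2.2.** *For $b,c\ge0$, $1\le B\le\Lambda$ and $\beta\in(0,1)$,*

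$$g_r(B)b-CrB\ \le\ \Phi_r(b)\ \le\ g_r(B)b+CrB^{-\alpha}b^{1+\alpha}, \tag{4}$$

$$0\ \le\ \Phi_r(b+c)-\Phi_r(b)-\Phi_r(c)\ \le\ Cr\,(b^{1/4}+b^{1/2+r})\sqrt c, \tag{5}$$

$$-C_\beta b^{1-\beta}\ \le\ \psi_r(b)\ \le\ Cb^{1+\alpha}. \tag{6}$$

*Moreover, $\psi_r\to\psi$ locally uniformly on $[0,\infty)$, and $\psi_r'\to\log$ locally uniformly on $(0,\infty)$.*

*Proof.* The lower bound in (4) is the tangent inequality at $B$, since $Bg_r(B)-\Phi_r(B)=\int_0^Bsg_r'(s)\,ds\le CrB$. For the upper bound, use $\Phi_r(b)\le bg_r(b)$ and, for $b>B$,

$$g_r(b)-g_r(B)\le Cr\int_B^bs^{r-1}ds\le Cr(b/B)^\alpha.$$

The middle term of (5) equals $\int_0^b\int_0^cg_r'(s+t)\,dt\,ds$. By (c) with $\beta=1/4$, the integrand is at most $Cr(s^{-3/4}+s^{r-1/2})t^{-1/2}$, which proves (5).

The upper bound in (6) is (4) with $B=\Lambda$. Finally, $\psi_r(0)=\psi_r'(1)=0$. By (b) and (c), $b\psi_r''(b)$ tends to $1$ locally uniformly on $(0,\infty)$ and is at most $C_\beta\max(b^r,b^{-\beta})$. The remaining claims follow by integration. □

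## 3 Preliminaries on flows and multipliers

### 3.1 Approximate multipliers

A *flow* is an $\mathbb R^d$-valued measure on $\overline\Omega$. Its divergence is taken in $\mathbb R^d$, after extension by zero. For a Lipschitz curve $\omega$, we denote by $[\omega]$ the flow of integration along $\omega$, and by $\ell_\omega$ its arclength measure, counted with multiplicity. For the segment from $x$ to $y$ we write $[x,y]$ and $\ell_{xy}$. Thus $\operatorname{div}[x,y]=\delta_x-\delta_y$.

The dual of $(P)$ is Beckmann's problem

$$(D)\qquad\min\{|\sigma|(\overline\Omega)\mid\operatorname{div}\sigma=f\},$$

whose value is $W$. A *plan* is a nonnegative measure $\gamma$ on $\overline\Omega\times\overline\Omega$ with marginals $f^+$ and $f^-$. It is optimal if $\int|x-y|\,d\gamma=W$. The optimal set $S(D)$ consists of the flows

$$\sigma_\gamma:=\int[x,y]\,d\gamma,\qquad\gamma\text{ optimal},$$

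and the transport densities are the measures $|\sigma_\gamma|=\int\ell_{xy}\,d\gamma$; see [20, Chapter 4].

We pose $(P_r)$ in $W^{1,d+1}(\Omega)\subset C(\overline\Omega)$, allowing $J_r$ to take the value $+\infty$. Its dual is

$$(D_r)\qquad\min\Big\{\int_\Omega\Phi_r(|\sigma|)\ \Big|\ \sigma\in L^1(\Omega;\mathbb R^d),\ \operatorname{div}\sigma=f\Big\}.$$

The next statement is essentially known for the power penalty [8].

**Proposition 3.1.** *Problem $(D_r)$ has a unique solution $\sigma_r$, and $(P_r)$ has a unique solution $u_r$ with mean zero. They satisfy $\sigma_r=-\lambda_r\nabla u_r$ and*

$$\int w\,df=-\int\sigma_r\cdot\nabla w\qquad\text{whenever }J_r(w)<\infty. \tag{7}$$

*As $r\to0$, $\int|\sigma_r|\to W$ and $\|\lambda_r-|\sigma_r|\|_{L^1}\to0$.*

*Proof.* Fix a ball $B_0\subset\Omega$ and $\delta\in(0,1)$. For $x,y\in\overline\Omega$ and $w\in B_0$, put $z=(1-\delta)\frac{x+y}2+\delta w$. Average $[x,z]+[z,y]$ over $w$, and integrate against an optimal plan. The resulting flow $\tau$ has divergence $f$ and mass at most $W+C\delta$. For $s\in(0,1]$, the laws of $x+s(z-x)$ and $y+s(z-y)$ have $L^{1+\alpha}$ norms at most $C_\delta s^{-1/2}$. Hence $\tau\in L^{1+\alpha}$.

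By (4), $(D_r)$ has a finite value. Since $\Phi_r(|\cdot|)$ is superlinear and strictly convex, there is a unique solution. Taking $B=1$ in (4), we get

$$W-Cr\le\int|\sigma_r|-Cr\le\int\Phi_r(|\sigma_r|)\le W+C\delta+C_\delta r.$$

Both integrals therefore tend to $W$.

Put $b=|\sigma_r|$ and $\xi=-g_r(b)\sigma_r/b$, with $\xi=0$ where $b=0$. Since $\Theta_r(|\xi|)\le bg_r(b)\le4\Phi_r(b)$, (3) gives $\xi\in L^{d+1}$. By minimality, $\xi$ is orthogonal to the smooth divergence-free fields with compact support in $\Omega$. Thus $\xi=\nabla u_r$ for some $u_r$ with mean zero.

If $J_r(w)<\infty$, dilation and mollification provide smooth functions $w_k\to w$ in $W^{1,d+1}$ with $\int\Theta_r(|\nabla w_k|)$ bounded. For every $\eta\in(0,1)$, Young's inequality gives

$$b|\nabla w_k|\le\eta^{-1}\Phi_r(b)+\eta\,\Theta_r(|\nabla w_k|).$$

Hence $\sigma_r\cdot\nabla w_k$ is uniformly integrable, and (7) follows. Consequently

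$$\int\Theta_r(|\nabla w|)-\int w\,df\ge-\int\Phi_r(b),$$

with equality exactly when $\nabla w=\xi$. So $u_r$ solves $(P_r)$, and $\lambda_r=b/g_r(b)$, extended by continuity at $b=0$.

On $\{b\le1\}$, we have $0\le b(1-g_r(b))\le\lambda_r-b$, and the last term tends to zero uniformly. Indeed, $g_r\to1$ uniformly on $[r,1]$, while $\lambda_r\le r/g_r(r)$ where $b\le r$. On $\{b>1\}$, we have $0\le b-\lambda_r\le b(g_r(b)-1)$. Finally, Lemma 2.1 gives $bg_r(b)\le(1+r)\Phi_r(b)+Cr$, so that $\limsup\int b(g_r(b)-1)\le0$. These facts prove the last claim. □

### 3.2 Convergence to the dual optimal set

We use Smirnov's theorem in the following form ([21], [20, Theorem 4.10]). If $\operatorname{div}\sigma=f$, there is a finite measure $Q$ on the Lipschitz curves $\omega:[0,1]\to\overline\Omega$ whose image under $\omega\mapsto(\omega(0),\omega(1))$ is a plan, and such that $\int\ell_\omega\,dQ\le|\sigma|$.

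Applied to $\sigma_r$, it provides a measure $Q_r$ and a plan $\gamma_r$. The flow $\int[\omega]\,dQ_r$ is feasible for $(D_r)$, so uniqueness gives

$$\sigma_r=\int[\omega]\,dQ_r,\qquad|\sigma_r|=\int\ell_\omega\,dQ_r.$$

For a Borel set $Z\subset\overline\Omega\times\overline\Omega$, let $\sigma_r^Z$ be the integral of $[\omega]$ over the curves with $(\omega(0),\omega(1))\in Z$. There is no cancellation in the formulas above. Hence $|\sigma_r^Z|$ is the integral of $\ell_\omega$ over the same curves, and it is additive in $Z$.

**Lemma 3.2.** *Let $r_k\to0$ and $\gamma_{r_k}\rightharpoonup\gamma$. Then $\gamma$ is optimal, $\sigma_{r_k}\rightharpoonup\sigma_\gamma$ and $\lambda_{r_k}\rightharpoonup|\sigma_\gamma|$. If in addition $\gamma_{r_k}|_Z\rightharpoonup\gamma|_Z$, then $|\sigma_{r_k}^Z|\rightharpoonup\int_Z\ell_{xy}\,d\gamma$.*

*Proof.* For a curve from $x$ to $y$, define its excess by $e(\omega):=\operatorname{length}(\omega)-|x-y|$. Then

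$$0\le\int e\,dQ_r=\int|\sigma_r|-\int|x-y|\,d\gamma_r\le\int|\sigma_r|-W\to0.$$

In particular, $\gamma$ is optimal. If $\omega$ is parametrized with constant speed, then

$$\int_0^1|\omega'-(y-x)|^2=e(\omega)\big(e(\omega)+2|x-y|\big). \tag{8}$$

Fix a continuous test function and $\eta>0$. By (8), its integrals against $[\omega]$ and $[x,y]$ differ by at most $\eta$ when $e(\omega)$ is small. They therefore differ by at most $\eta+C_\eta e(\omega)$ for every $\omega$. The same holds for $\ell_\omega$ and $\ell_{xy}$. We may thus replace each curve by its chord when passing to the limit. The assertion on $\lambda_{r_k}$ then follows from Proposition 3.1. □

### 3.3 Rays and bars

Fix a solution $\bar u$ of $(P)$, and set

$$\Gamma:=\{(x,y)\mid\bar u(x)-\bar u(y)=|x-y|>0\}.$$

Since $f^+\perp f^-$, a plan is optimal exactly when it is concentrated on $\Gamma$.

A *ray* is a maximal nondegenerate segment $R\subset\overline\Omega$ along which $\bar u$ decreases at unit rate. We denote its upper end by $x_R$, its lower end by $y_R$ and its length by $L_R$. The sets $\Gamma_R:=\Gamma\cap(R\times R)$ form a partition of $\Gamma$. By the equality case of the triangle inequality, two distinct rays meet in at most one point, which is the upper end of both or the lower end of both. Such a point is a *branch point*.

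A *bar* is a ray whose two ends are atoms of $f$. There are at most countably many bars. We shall assume that

$$\text{the nonatomic part of }|f|\text{ vanishes on the set of branch points and on every bar.} \tag{H$_1$}$$

**Lemma 3.3.** *Hypothesis* (H$_1$) *holds in each of the following cases:*

*(i) the nonatomic part of $|f|$ vanishes on every Lipschitz hypersurface;*

*(ii) $d=2$, $\Omega$ is strictly convex and $f$ is concentrated on $\partial\Omega$.*

*Proof.* (i) A bar lies in a hyperplane, so only branch points need attention. Let $x$ be the upper end of two rays. Choose an open ball $B\ni x$, with rational center and radius, such that both lower ends lie outside the doubled ball $2B$. The function

$$z\mapsto\min\{\bar u(y)+|z-y|\mid y\in\overline\Omega\setminus2B\}$$

is semiconcave on $B$. At $z=x$, the minimum is attained in two different directions, so the function is not differentiable there. The nondifferentiability set of a convex function, and hence of a semiconcave one, is covered by countably many Lipschitz hypersurfaces [22]. There are countably many choices of $B$. Lower ends are treated by using $-\bar u$.

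(ii) A bar meets $\partial\Omega$ in at most two points. To each branch point $x\in\partial\Omega$, attach the thirds adjacent to $x$ of two rays. Attach also the exterior segment from $x$ to $2x-x_0$, where $x_0\in\Omega$ is fixed. This produces pairwise disjoint triods, that is, unions of three arcs meeting only at a common end. By Moore's theorem [17], such a family in the plane is countable. □

**Lemma 3.4.** *Under* (H$_1$)*, any two elements of $S(D)$ differ by a flow $\sum_Rc_R[x_R,y_R]$, where $R$ runs over the bars and $\sum_R|c_R|<\infty$.*

*Proof.* Let $V$ be the set of atoms which are ends of rays. Give each ray a base point: $o_R:=y_R$ if $y_R\in V$ and $x_R\notin V$, and $o_R:=x_R$ otherwise.

Set $F(x):=0$ for $x\in V$. If $x\notin V$ lies on exactly one ray $R$, set $F(x):=[o_R,x]$. By (H$_1$), this defines a measurable map $|f|$-almost everywhere.

Let $\gamma$ be an optimal plan. For $\gamma$-almost every $(x,y)$, with $R$ the ray such that $(x,y)\in\Gamma_R$, we have $[x,y]=F(y)-F(x)$, unless $R$ is a bar and $y=y_R$. In that case $[x_R,y_R]$ must be added to the right side. Therefore

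$$\sigma_\gamma=-\int F\,df+\sum_{R\text{ bar}}\gamma\big(\Gamma_R\cap\{y=y_R\}\big)\,[x_R,y_R].$$

The first term does not depend on $\gamma$, and the coefficients in the second are summable. □

### 3.4 The renormalized center

A *profile* on $(0,L)$ is a function $m\ge0$ on $\mathbb R$ which vanishes outside $(0,L)$ and whose derivative $Dm$ is a finite, purely atomic measure. We write $\inf m$ for its essential infimum on $(0,L)$, and $m+s$ for $m+s\mathbf 1_{(0,L)}$.

Under (H$_1$), each $\sigma_\gamma\in S(D)$ has a profile $m_R$ on each bar $R$, namely the linear density of $|\sigma_\gamma|$ on $R$. After identifying $R$ with $[0,L_R]$, it is given by

$$m_R(t)=\gamma(\{(x,y)\in\Gamma_R\mid x<t<y\}). \tag{9}$$

A pair $(\rho,j)\in L^1(\mathbb R\times\mathbb R^n;\mathbb R_+\times\mathbb R^n)$ is *admissible* for $m$ if

$$\partial_t\rho+\operatorname{div}_zj=Dm\otimes\delta_0,\qquad K(\rho,j):=\int\frac{|j|^2}{2\rho}<\infty. \tag{10}$$

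As usual, the quotient is $0$ at $(0,0)$, and $+\infty$ if $\rho=0$ and $j\ne0$. We call the right side of such an equation its *source*. By approximation, bounded Lipschitz test functions are allowed. In particular, $\int\rho(t,z)\,dz=m(t)$ for almost every $t$.

The *renormalized entropy* of $m$ is

$$E(m):=\inf\{\mathcal A(\rho,j)\mid(\rho,j)\text{ admissible for }m\},\qquad\mathcal A(\rho,j):=K(\rho,j)+\int\psi(\rho).$$

Our basic competitors are the following. Let $t_0<t_1$ and $|z_1-z_0|\le t_1-t_0$, and let $z(\cdot)$ be affine with $z(t_i)=z_i$. The *spindle* from $(t_0,z_0)$ to $(t_1,z_1)$ is the average, over $w$ in the unit ball of $\mathbb R^n$, of the flows along the curves

$$t\mapsto\big(t,\ z(t)+\min(t-t_0,t_1-t)\,w\big),\qquad t_0\le t\le t_1.$$

It is a pair $(\rho,j)$ with source $\delta_{(t_0,z_0)}-\delta_{(t_1,z_1)}$ and $|j|\le2\rho$. Since $n\alpha<1$, its norms in $L^1$ and $L^{1+\alpha}$ are bounded uniformly for $t_1-t_0\le L$. The spindle from a point to itself is zero.

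We shall also use Hölder's inequality in the following form. For $\beta=1/(n+2)$, $b\ge0$ and $Z\subset\mathbb R\times\mathbb R^n$,

$$\int_Zb^{1-\beta}\le\Big(\int b\,(1+|z|)\Big)^{1-\beta}\Big(\int_Z(1+|z|)^{-n-1}\Big)^{\beta}. \tag{11}$$

**Lemma 3.5.** *Every admissible pair satisfies*

$$\int\rho\,|z|^2\big(t^{-2}+(L-t)^{-2}\big)\le16K(\rho,j). \tag{12}$$

*The function $E$ is finite and strictly convex on the profiles on $(0,L)$. There is a constant $\kappa_d$ such that*

$$E(c\mathbf 1_{(0,L)})=cL\Big(\log\frac c{L^{d-1}}+\kappa_d\Big)\qquad\text{for all }c\ge0,\ L>0. \tag{13}$$

*Proof.* Let $\zeta(z)=|z|^2/(1+\delta|z|^2)$, so that $|\nabla\zeta|^2\le4\zeta$. Test (10) with a function equal to $\zeta(z)/(t+\delta)$ for $t\ge0$. Since $\zeta(0)=0$,

$$\int\frac{\rho\,\zeta}{(t+\delta)^2}=\int\frac{j\cdot\nabla\zeta}{t+\delta}\le\Big(8K\int\frac{\rho\,\zeta}{(t+\delta)^2}\Big)^{1/2}.$$

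Letting $\delta\to0$, and arguing in the same way at $t=L$, we obtain (12).

Since $\psi(b)\ge-Cb^{1-\beta}$, (11) and (12) show that $\mathcal A$ is well defined and that $\mathcal A\ge K-C(1+K)^{1-\beta}$. Thus $E(m)>-\infty$. By the coarea formula, $m$ is a superposition of indicator functions of intervals, with finite total weight. Superposing the corresponding spindles shows that $E(m)<\infty$.

For $s\in(0,1)$, put

$$\Delta(b,c):=(1-s)\psi(b)+s\psi(c)-\psi((1-s)b+sc).$$

If $(\rho,j)$ and $(\tilde\rho,\tilde j)$ are admissible for $m$ and $\tilde m$, the log-sum inequality gives $\int\Delta(\rho,\tilde\rho)\,dz\ge\Delta(m(t),\tilde m(t))$. As $K$ is convex,

$$E((1-s)m+s\tilde m)\le(1-s)E(m)+sE(\tilde m)-\int_0^L\Delta(m,\tilde m)\,dt.$$

This proves strict convexity. Finally, the substitution $(\rho,j)\mapsto cL^{-n}(\rho,j)(t/L,z/L)$ gives (13) with $\kappa_d=E(\mathbf 1_{(0,1)})$. □

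A *cycle* is a nonempty finite family of distinct bars $R_i$, with signs $\varepsilon_i=\pm1$, such that $\sum_i\varepsilon_i(\delta_{x_{R_i}}-\delta_{y_{R_i}})=0$. Integrating $\bar u$ against this identity gives

$$\sum_i\varepsilon_iL_{R_i}=0. \tag{14}$$

**Definition 3.6.** *A flow $\sigma\in S(D)$ with profiles $m_R$ is a renormalized center if*

$$\sum_iE(m_{R_i})\le\sum_iE(m_{R_i}+\varepsilon_is) \tag{15}$$

*for every cycle and every $s>0$ such that $s<\inf m_{R_i}$ whenever $\varepsilon_i=-1$.*

The definition does not require the sum of $E(m_R)$ over all bars to converge.

**Lemma 3.7.** *Under* (H$_1$)*, there is at most one renormalized center.*

*Proof.* Let $\sigma\neq\tilde\sigma$ be two centers, and write $\tilde\sigma-\sigma=\sum_Rc_R[x_R,y_R]$ as in Lemma 3.4. Then

$$\sum_Rc_R(\delta_{x_R}-\delta_{y_R})=0.$$

Orient each bar with $c_R\ne0$ from $x_R$ to $y_R$ if $c_R>0$, and in the opposite direction otherwise. Choose an oriented bar from $v$ to $w$, and let $Z$ consist of $w$ and all the points reachable from it. No oriented bar leaves $Z$. Evaluating the absolutely convergent sum above on $Z$ shows that none enters it. Hence $v\in Z$, and there is a cycle with $\varepsilon_i=\operatorname{sign}c_{R_i}$.

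Take $0<s<\min_i|c_{R_i}|$. Since $\tilde m_{R_i}=m_{R_i}+c_{R_i}$, we may apply (15) to $\sigma$, and to $\tilde\sigma$ with the opposite signs. Adding the two inequalities gives

$$\sum_i\big[E(m_{R_i})+E(\tilde m_{R_i})\big]\le\sum_i\big[E(m_{R_i}+\varepsilon_is)+E(\tilde m_{R_i}-\varepsilon_is)\big].$$

By strict convexity, each bracket on the right is smaller than the corresponding bracket on the left, a contradiction. □

## 4 Convergence to the renormalized center

### 4.1 The main result

**Theorem 4.1.** *Assume* (H$_0$) *and* (H$_1$)*. Then $S(D)$ has exactly one renormalized center $\sigma^*$. For both the exponential and the power penalty,*

$$\sigma_r\rightharpoonup\sigma^*\quad\text{and}\quad\lambda_r\rightharpoonup|\sigma^*|\qquad\text{as }r\to0.$$

*In particular, under* (H$_0$)*, this holds whenever the nonatomic part of $|f|$ vanishes on Lipschitz hypersurfaces.*

The atoms may be dense in $\Omega$, and a bar may contain infinitely many of them. For point loads in general position, the limit is explicit.

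**Corollary 4.2.** *Assume* (H$_0$)*, and let $f$ be supported on a finite set with no three points collinear. Then $\sigma^*=\sigma_\gamma$, where $\gamma$ is the unique minimizer of (2) among the optimal plans.*

*Proof.* The function (2) is continuous and strictly convex on the polytope of optimal plans. Let $\gamma$ be its minimizer. Each profile $m_R$ of $\sigma_\gamma$ is the constant $\gamma_{x_Ry_R}$.

Take a cycle and a number $s$ as in Definition 3.6. No point is both an upper and a lower end, so $\gamma+s\sum_i\varepsilon_i\delta_{(x_{R_i},y_{R_i})}$ is again an optimal plan. By (13) and (14), the minimality of $\gamma$ gives (15). □

**Example 4.3.** Consider an isosceles trapezoid with parallel sides of lengths $1$ and $3$, and legs of length $2$. Place alternating loads $+1$ and $-1$ at its vertices. A plan sends a mass $s\in[0,1]$ along each parallel side and $1-s$ along each leg. All these plans have cost $4$. Minimizing (2), we find that the selected one satisfies

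$$\frac s{1-s}=\Big(\frac{3^{3/4}}2\Big)^{d-1}.$$

By contrast, the exponential penalty applied to the four linear constraints $u(x)-u(y)\le|x-y|$ selects $s=1/2$. The continuum limit thus differs from the $\theta^*$-center of that linear program, and it depends on the dimension of the surrounding space.

We first analyze the energy of one bar, and then prove the theorem.

### 4.2 The case of a single bar

Use orthonormal coordinates $(t,x')\in\mathbb R\times\mathbb R^n$ in which the bar is $[0,L]\times\{0\}$, and put $\chi(t):=\min(t,L-t)$. For a compactly supported field $\tau\in L^1$ with $\operatorname{div}\tau=Dm\otimes\delta_0$, set

$$\mathcal E_r(\tau):=\frac1r\Big[\int\Phi_r(|\tau|)-g_r(\Lambda)\int m\Big].$$

**Proposition 4.4.** *Let $r_k\to0$, and let $m_k,m$ be profiles on $(0,L)$ such that $Dm_k\to Dm$ in total variation.*

*(i) If the fields $\tau_k\in L^1$ vanish outside a fixed bounded set and $\operatorname{div}\tau_k=Dm_k\otimes\delta_0$, then*

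$$\liminf_k\mathcal E_{r_k}(\tau_k)\ge E(m).$$

*(ii) Suppose $\inf m>0$, and let $\delta>0$. There are a constant $C$ and, for large $k$, fields $\tau_k$ with $\operatorname{div}\tau_k=Dm_k\otimes\delta_0$ such that*

$$\operatorname{supp}\tau_k\subset\{|x'|\le C\sqrt{r_k}\,\chi(t)\},\qquad\int|\tau_k|^{1+2r_k}\le C,\qquad\limsup_k\mathcal E_{r_k}(\tau_k)\le E(m)+\delta.$$

*Proof.* We write $r$ for $r_k$ and change variables by

$$\tau_k(t,x')=\Lambda\,(\rho_k,\sqrt r\,j_k)(t,x'/\sqrt r),\qquad b_k:=(\rho_k^2+r|j_k|^2)^{1/2}. \tag{16}$$

The divergence condition says that $(\rho_k,j_k)$ has source $Dm_k\otimes\delta_0$. It implies $\int\rho_k=\int m_k$, so that

$$\mathcal E_r(\tau_k)=g_r(\Lambda)K_k+\int\psi_r(b_k),\qquad K_k:=\int\frac{b_k-\rho_k}r. \tag{17}$$

Here $g_r(\Lambda)\ge1$ and $g_r(\Lambda)\to1$. We always have $K(b_k,j_k)\le K_k$. If $\rho_k\ge0$, we also have $K_k\le K(\rho_k,j_k)$.

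*Proof of (i).* We may assume that $\mathcal E_r(\tau_k)$ is bounded above and tends to its lower limit. Testing the equation with $t|z|$ gives $\int\rho_k|z|\le C\int|j_k|$. On the support of $b_k$ we have $|z|\le C/\sqrt r$. Hence

$$\int b_k|z|\le C\sqrt r\,K_k+C\Big(2K_k\int b_k\Big)^{1/2}.$$

Since $\int b_k=\int m_k+rK_k$, it follows that $\int b_k(1+|z|)\le C(1+K_k)$. By (6) and (11), with $t$ ranging over a bounded interval,

$$\mathcal E_r(\tau_k)\ge K_k+\int\psi_r(b_k)^+-C(1+K_k)^{1-\beta}.$$

Therefore $K_k$, $\int b_k(1+|z|)$ and $\int\psi_r(b_k)^+$ are bounded.

The function $\psi_r(b)/b$ is nondecreasing. For large $M$, we deduce that

$$\limsup_k\int_{\{b_k>M\}}b_k\le\frac C{\log M-1}.$$

Thus $(b_k)$ is tight and uniformly integrable. So is $(j_k)$, because $\int_Z|j_k|\le(2K_k\int_Zb_k)^{1/2}$ for every measurable $Z$. Moreover, $\|b_k-\rho_k\|_{L^1}=rK_k\to0$.

Along a subsequence, $b_k$ and $\rho_k$ converge weakly in $L^1$ to the same $\rho\ge0$, and $j_k$ converges weakly to some $j$. By lower semicontinuity, $K(\rho,j)\le\liminf K_k$, and $(\rho,j)$ is admissible for $m$.

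It remains to pass to the limit in the entropy. Let $\rho^M:=\min(M,\max(\rho,1/M))$. On a bounded set $Z$, the tangent inequality for $\psi_r$ at $\rho^M$ and Lemma 2.2 give

$$\liminf_k\int_Z\psi_r(b_k)\ge\int_Z(\rho\log\rho^M-\rho^M).$$

The right side tends to $\int_Z\psi(\rho)$ as $M\to\infty$. By (6) and (11), the integral of $\psi_r(b_k)^-$ over $\{|z|>A\}$ tends to zero as $A\to\infty$, uniformly in $k$. Hence $\liminf\int\psi_r(b_k)\ge\int\psi(\rho)$, and (i) follows from (17).

*Proof of (ii).* Fix $0<\eta<\min(1,\inf m)$. Choose a pair $(\rho,j)$ admissible for $m-\eta$, with $\mathcal A(\rho,j)\le E(m-\eta)+\eta$. We shall regularize this pair, and use the flux $\eta$ held in reserve to correct its source.

*Confinement.* Put $\ell(t)=t(L-t)/L$, so that $\chi/2\le\ell\le\chi$ on $[0,L]$. For $A>0$, define

$$T(t,z):=\frac z{\sqrt{1+N}},\qquad N:=\frac{|z|^2}{A^2\ell(t)^2}.$$

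This map extends to a Lipschitz map on $[0,L]\times\mathbb R^n$. It satisfies $T(t,0)=0$ and $|T|\le A\chi$, as well as

$$\|D_zT\|\le1,\qquad\det D_zT=(1+N)^{-(n+2)/2},\qquad|\partial_tT|\le\frac{|z|}{\ell}\,\frac N{(1+N)^{3/2}}.$$

Push the pair forward by $(t,z)\mapsto(t,T(t,z))$. The source is unchanged, and the velocity $j/\rho$ becomes $\partial_tT+D_zT\,j/\rho$. By (12) and dominated convergence, $\int\rho|\partial_tT|^2\to0$ as $A\to\infty$. The entropy increases by $\frac{n+2}2\int\rho\log(1+N)=O(A^{-2})$. At the price of adding $\eta$ to $\mathcal A$, we may therefore assume that the pair is supported in $\{|z|\le A\chi(t)\}$.

*Smoothing.* Choose a finite set $\mathcal T\subset[0,L]$, containing $0$ and $L$, with $|Dm|(\mathbb R\setminus\mathcal T)\le\eta/2$. Put $h(t):=\eta\operatorname{dist}(t,\mathcal T)$. Let $(\bar\rho,\bar j)$ be the average, over $w$ in the unit ball, of the sheared pairs

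$$(\rho,\ j+h'w\rho)(t,z-h(t)w).$$

By convexity, and since $w$ has mean zero,

$$\mathcal A(\bar\rho,\bar j)\le\mathcal A(\rho,j)+\tfrac12\eta^2\int m.$$

Young's convolution inequality gives

$$\int|(\bar\rho,\bar j)(t,z)|^{1+\alpha}dz\le Ch(t)^{-n\alpha}\big(m(t)+\|j(t,\cdot)\|_{L^1}\big)^{1+\alpha}.$$

The function $t\mapsto\|j(t,\cdot)\|_{L^1}$ is square integrable, since $K(\rho,j)<\infty$ and $m$ is bounded. As $2n\alpha<1-\alpha$, Hölder's inequality shows that $(\bar\rho,\bar j)\in L^{1+\alpha}$.

The source $\bar\nu$ of this pair is supported in $\{|z|\le\chi(t)\}$. The shears do not move the atoms located over $\mathcal T$. Hence $\bar\nu$ differs from $D(m-\eta)\otimes\delta_0$ by at most $\eta$ in total variation.

*Correction of the source.* Write $O=(0,0)$ and $O'=(L,0)$, and set

$$\nu_k:=Dm_k\otimes\delta_0-\bar\nu-\eta(\delta_O-\delta_{O'}).$$

These measures converge in total variation. The parts $\nu_k^+$ and $\nu_k^-$ have the same mass $M_k$, and $M_k\le\eta$ for large $k$. Let $(\hat\rho_k,\hat j_k)$ be the sum of:

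- the spindles from $O$ to $P$, integrated against $\nu_k^-(dP)$;
- the spindles from $P$ to $O'$, integrated against $\nu_k^+(dP)$;
- the spindle from $O$ to $O'$, multiplied by $\eta-M_k$.

Its source is $\nu_k+\eta(\delta_O-\delta_{O'})$. It is supported in $\{|z|\le2\chi(t)\}$, and $|\hat j_k|\le2\hat\rho_k$. Its norms in $L^1$ and $L^{1+\alpha}$ are at most $C\eta$, with $C$ depending only on $L$ and $d$. It converges in $L^{1+\alpha}$ to a pair $(\hat\rho,\hat j)$.

Now take $(\rho_k,j_k):=(\bar\rho+\hat\rho_k,\bar j+\hat j_k)$, and define $\tau_k$ by (16). The divergence and the support are as required. Since $2r\le\alpha$, the integral $\int|\tau_k|^{1+2r}=\Lambda^{2r}\int b_k^{1+2r}$ is bounded.

The functions $b_k$ have a common bounded support and converge to $\bar\rho+\hat\rho$ in $L^{1+\alpha}$. By Lemma 2.2 and Vitali's theorem, $\int\psi_r(b_k)\to\int\psi(\bar\rho+\hat\rho)$. The functional $K$ is subadditive, and $\psi(b+c)\le\psi(b)+\psi(c)+2\sqrt{bc}$. Hence (17) yields

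$$\limsup_k\mathcal E_r(\tau_k)\le\mathcal A(\bar\rho,\bar j)+C\sqrt\eta\le E(m-\eta)+C\sqrt\eta,$$

with constants independent of $\eta$. The function $s\mapsto E(m+s)$ is finite and convex near $0$, hence continuous there. It suffices to take $\eta$ small. □

### 4.3 Proof of Theorem 4.1

*Step 0. Reduction.* Every sequence $r_k\to0$ has a subsequence along which $\gamma_k:=\gamma_{r_k}$ converges to a plan $\gamma$. By Lemmas 3.2 and 3.7, it is enough to show that $\sigma_\gamma$ is a renormalized center. Fix a cycle $(R_i,\varepsilon_i)$ and a number $s$ as in Definition 3.6. Let $m_i$ be the profile of $\sigma_\gamma$ on $R_i$. We again write $r$ for $r_k$.

*Step 1. Extraction of the tubes.* The plans $\gamma_k$ all have the same marginals. Approximating indicator functions by continuous functions in $L^1(f^\pm)$, we see that $\gamma_k(X\times Y)\to\gamma(X\times Y)$ for all Borel sets $X$ and $Y$. Let $X_0$ be the countable set of atoms of $f$. By Scheffé's lemma, the restrictions of $\gamma_k$ to $X_0\times X_0$ converge in total variation. In view of (H$_1$),

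$$\gamma_k|_{\Gamma_{R_i}}\to\gamma|_{\Gamma_{R_i}}\quad\text{in total variation}. \tag{18}$$

Let $Z$ be the complement of $\bigcup_i\Gamma_{R_i}$. Put $\sigma_k^i:=\sigma_r^{\Gamma_{R_i}}$ and $\sigma_k^0:=\sigma_r^Z$. Then

$$\sigma_r=\sigma_k^0+\sum_i\sigma_k^i,\qquad|\sigma_r|=|\sigma_k^0|+\sum_i|\sigma_k^i|. \tag{19}$$

In the coordinates of $R_i$, we have $\operatorname{div}\sigma_k^i=Dm_{i,k}\otimes\delta_0$, where $m_{i,k}$ is given by (9) with $\gamma_k$ in place of $\gamma$. By (18), $Dm_{i,k}\to Dm_i$ in total variation.

By (18) and Lemma 3.2, $|\sigma_k^0|\rightharpoonup\int_Z\ell_{xy}\,d\gamma$. This limit gives no mass to $\bigcup_iR_i$, because a segment with $(x,y)\in\Gamma\cap Z$ meets each $R_i$ in at most one point.

*Step 2. Replacement of the tubes.* Fix $\delta>0$. Each profile $m_i+\varepsilon_is$ has a positive infimum, and $m_{i,k}\to m_i$ uniformly. We may thus apply Proposition 4.4(ii) to the profiles $m_{i,k}+\varepsilon_is$, obtaining fields $\tau_k^i$.

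By (H$_0$), the midpoint of each $R_i$ lies in $\Omega$. Since $\Omega$ is convex, the thin double cones supporting the $\tau_k^i$ lie in $\overline\Omega$ for large $k$. Distinct bars meet only at their ends, so for large $k$ these cones are disjoint except at their tips.

Put $\tau_k:=\sum_i\tau_k^i$. By the definition of a cycle, $\sigma_k^0+\tau_k$ has divergence $f$. It is therefore feasible for $(D_r)$.

*Step 3. Interaction with the remaining flux.* The supports $U_k$ of the $\tau_k$ shrink to the compact set $\bigcup_iR_i$. Step 1 gives $\int_{U_k}|\sigma_k^0|\to0$. By (5) and the Cauchy–Schwarz inequality,

$$\int\big[\Phi_r(|\tau_k|+|\sigma_k^0|)-\Phi_r(|\tau_k|)-\Phi_r(|\sigma_k^0|)\big]\le Cr\Big(|\Omega|+\int|\tau_k|^{1+2r}\Big)^{1/2}\Big(\int_{U_k}|\sigma_k^0|\Big)^{1/2}=o(r).$$

*Step 4. Conclusion.* Using (19), the first inequality in (5), the minimality of $\sigma_r$ and Step 3, we obtain

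$$\int\Phi_r(|\sigma_k^0|)+\sum_i\int\Phi_r(|\sigma_k^i|)\ \le\ \int\Phi_r(|\sigma_r|)\ \le\ \int\Phi_r(|\sigma_k^0|)+\sum_i\int\Phi_r(|\tau_k^i|)+o(r).$$

The energy of $\sigma_k^0$ is finite and cancels. By (14), $\sum_i\int(m_{i,k}+\varepsilon_is)=\sum_i\int m_{i,k}$, so the terms containing $g_r(\Lambda)$ cancel as well. Thus

$$\sum_i\mathcal E_r(\sigma_k^i)\le\sum_i\mathcal E_r(\tau_k^i)+o(1).$$

Proposition 4.4 now gives $\sum_iE(m_i)\le\sum_i\big(E(m_i+\varepsilon_is)+\delta\big)$. Letting $\delta\to0$ proves (15). The last assertion of the theorem follows from Lemma 3.3. □

## 5 Applications and a counterexample

### 5.1 Inexact and proximal iterations

The penalized problems need not be solved exactly. As in the finite dimensional setting of [2], a condition on the primal objective values is sufficient.

**Corollary 5.1.** *Assume* (H$_0$) *and* (H$_1$)*. Let $r_k\to0$, and suppose that*

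$$J_{r_k}(u^k)-\min J_{r_k}=o(r_k). \tag{20}$$

*Then $\lambda^k:=\theta_{r_k}'(\frac12(|\nabla u^k|^2-1))\rightharpoonup|\sigma^*|$. Condition (20) holds for the penalty proximal point iteration*

$$u^k=\operatorname{argmin}_u\Big\{J_{r_k}(u)+\frac1{2h_k}\|u-u^{k-1}\|_{L^2}^2\Big\},\qquad u^0\in L^2(\Omega),$$

*whenever $h_kr_k\to\infty$.*

*Proof.* Write $r=r_k$. By (7) and the convexity of $|\cdot|^2$, the gap in (20) is at least the integral of the Bregman remainder of $\theta_r$ between the two constraint values. This remainder equals $\int_{\lambda_r}^{\lambda^k}(l-\lambda_r)G'(l)\,dl$, where $G=(\theta_r')^{-1}$. For both penalties, $G'(l)\ge r/(1+l)$. Hence

$$\int\frac{(\lambda^k-\lambda_r)^2}{1+\lambda^k+\lambda_r}\to0.$$

Since $\lambda_r$ is bounded in $L^1$, the Cauchy–Schwarz inequality gives $\|\lambda^k-\lambda_r\|_{L^1}\to0$. Theorem 4.1 then applies.

The proximal iteration preserves the mean, which we may take to be zero. For functions with mean zero, (3) and Morrey's inequality give $J_r(u)\ge c\|u\|_\infty^{d+1}-C$, with $c>0$ independent of $r$. In particular, $(u_r)$ is bounded. Comparison with $u_{r_k}$ yields

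$$J_{r_k}(u^k)-\min J_{r_k}\le\|u_{r_k}-u^{k-1}\|_{L^2}^2/(2h_k).$$

Thus $\|u^k\|_\infty^{d+1}\le C(1+\|u^{k-1}\|_{L^2}^2)$, and $(u^k)$ is bounded. The gap is therefore $O(1/h_k)=o(r_k)$. □

### 5.2 Functions of least gradient

**Theorem 5.2.** *Let $\Omega\subset\mathbb R^2$ be bounded, open and strictly convex, and let $v_0\in BV(\partial\Omega)$. For $q>1$ close to $1$, let $v_q$ minimize $\int_\Omega|\nabla v|^q$ among the functions with trace $v_0$. As $q\to1$, the whole family $(v_q)$ converges in $L^1(\Omega)$ to a function of least gradient with trace $v_0$.*

*Proof.* We use the correspondence between the planar least gradient problem and $(D)$ from [10, 15]. We may assume that $v_0$ is not constant. Let $f$ be its tangential derivative, a measure on $\partial\Omega$ with total mass zero.

For a suitable orientation of the rotation $\perp$, integration by parts shows that $v\in BV(\Omega)$ satisfies $\operatorname{div}(Dv)^\perp=f$ exactly when its trace differs from $v_0$ by a constant. Conversely, an $L^q$ field with divergence $f$ is divergence-free in $\Omega$, and is therefore a rotated gradient. It follows that $v_q$ exists and that $(\nabla v_q)^\perp=\sigma_r$, for the power penalty with $r=q-1$.

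By Lemma 3.3(ii) and Theorem 4.1, $\sigma_r\rightharpoonup\sigma^*$. If $\mathbf n$ is the outer normal, then

$$D(v_q\mathbf 1_\Omega)=\nabla v_q\,dx-v_0\,\mathbf n\,\mathcal H^1|_{\partial\Omega}.$$

These measures converge. A compactly supported function is determined by its derivative, so compactness in $BV$ shows that $v_q$ converges in $L^1$ to some $v$.

Strict convexity gives $|\sigma^*|(\partial\Omega)=0$. Passing to the limit in the last identity, we find that $v$ has trace $v_0$ and $(Dv)^\perp=\sigma^*$. Every competitor for $v$ yields a feasible flow for $(D)$, so $v$ has least gradient. □

For instance, let $\Omega$ be the disc circumscribed about the trapezoid of Example 4.3. Take $v_0=1$ on the arcs cut off by the parallel sides, and $v_0=0$ on the other two arcs. A function of least gradient may take any constant value in $[0,1]$ on the trapezoid. The $q$-harmonic approximation selects the value $2/(2+3^{3/4})$.

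### 5.3 Failure of dual convergence

We finish by showing that (H$_1$) cannot be dropped from Theorem 4.1.

**Theorem 5.3.** *There is a compactly supported load in a planar disc, with $f^+$ made of two atoms and $f^-$ concentrated on a hyperbola, for which $(\lambda_r)$ has at least two cluster points as $r\to0$. This holds for both penalties.*

*Proof.* *Step 1. The load.* Let $\Omega$ be the disc of radius $4$ centered at $P=(0,0)$, and let $P'=(2,0)$. The curve

$$y(\varphi)=\frac3{4\cos\varphi-2}(\cos\varphi,\sin\varphi),\qquad0\le\varphi\le\tfrac34,$$

lies in $\Omega$ and satisfies $|y-P|=|y-P'|+1$.

Consider the blocks of integers $((k-1)!,k!]$, for $k\ge2$. Let $I_1$ be the union of those with $k$ even, and $I_2$ the union of those with $k$ odd. Put $X_i=\sum_{l\in I_i}\xi_l2^{-l}$, where the $\xi_l$ are independent and uniform on $\{0,1\}$. Let $\nu_1$ and $\nu_2$ be the laws of $y(X_1/2)$ and $y(1/2+X_2/2)$. Their supports $Y_1$ and $Y_2$ are disjoint. We take

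$$f=\delta_P+\delta_{P'}-\nu_1-\nu_2.$$

Every plan has the same cost $W$. With $T_*:=\int|y-P'|\,d\nu_1$, we have

$$T(\gamma):=\int_{\{y\in Y_1\}}|x-y|\,d\gamma=T_*+\gamma(\{P\}\times Y_1). \tag{21}$$

Let $k\to\infty$ through odd integers, and set $r=4^{-k!}$. Then $\Lambda=2^{k!}$, and $N:=2^{(k-1)!}$ satisfies $\log N=o(\log\Lambda)$. In the variable $\varphi$, the set $Y_1$ is covered by $N$ intervals of length $1/\Lambda$. On the other hand, $\nu_2$ gives mass at most $CN/\Lambda$ to any interval of that length.

*Step 2. An upper bound for the energy.* For $x\in\{P,P'\}$ and $y$ on the curve, let $\tau_{xy}$ be the spindle from $x$ to $y$, rescaled as in (16). It satisfies

$$\int|\tau_{xy}|\le(1+r)|x-y|,\qquad\int|\tau_{xy}|^{1+\alpha}\le C\Lambda^\alpha.$$

For large $k$ it is supported in $\Omega$, within the sector with vertex $x$ and half-angle $1/\Lambda$ around $y-x$.

Put $\tau_1=\int\tau_{P'y}\,d\nu_1$ and $\tau_2=\int\tau_{Py}\,d\nu_2$. By convexity, $\int|\tau_1|^{1+\alpha}\le C\Lambda^\alpha$. A point other than $P$ belongs to the support of $\tau_{Py}$ only for $y$ in a set of $\nu_2$-measure at most $CN/\Lambda$. Hölder's inequality therefore gives $\int|\tau_2|^{1+\alpha}\le CN^\alpha$.

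Apply (4) to $\tau_1$ with $B=\Lambda$, and to $\tau_2$ with $B=N$. Since $b^{1+2r}\le\Lambda^{2r}(b+\Lambda^{-\alpha}b^{1+\alpha})$, the integral $\int|\tau_1|^{1+2r}$ is bounded. By (5), the interaction between $\tau_1$ and $\tau_2$ is then $O(r)$. As $\tau_1+\tau_2$ is feasible,

$$\int\Phi_r(|\sigma_r|)\le W+(T_*+o(1))\,r\log\Lambda. \tag{22}$$

*Step 3. A lower bound for the energy.* We have $\int|\sigma_r|=W+\int e\,dQ_r$. By (22) and (4) with $B=1$, it follows that $\int e\,dQ_r\le Cr\log\Lambda$. The curves with $e(\omega)>r\log^2\Lambda$ thus have measure $o(1)$. By (8), all the others stay within $C\Lambda^{-1}\log\Lambda$ of their chords.

Among the latter, those which end in $Y_1$ lie in a set $U$ of area at most $CN\Lambda^{-1}\log\Lambda$. Consequently $\int_U|\sigma_r|\ge T(\gamma_r)-o(1)$. Use the lower bound in (4), with $B=\Lambda/(N\log\Lambda)$ on $U$ and with $B=1$ elsewhere. For the first choice, $B|U|\le C$ and $\log B=(1-o(1))\log\Lambda$. We obtain

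$$\int\Phi_r(|\sigma_r|)\ge W+(T(\gamma_r)-o(1))\,r\log\Lambda.$$

*Step 4. Two cluster points.* Comparison with (21) and (22) shows that $\gamma_r(\{P\}\times Y_1)\to0$. Along odd $k$, therefore,

$$\gamma_r\rightharpoonup\delta_{P'}\otimes\nu_1+\delta_P\otimes\nu_2.$$

Along even $k$, the same argument applies with $\nu_1$ and $\nu_2$ exchanged. By Lemma 3.2, both corresponding transport densities are cluster points of $(\lambda_r)$. Near $P$, the first is carried by the sector $\frac12\le\varphi\le\frac34$ and the second by the sector $0\le\varphi\le\frac14$. They are therefore distinct. □
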